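# Strong consistency in deconvolution with a known error distribution: exact conditions for Glivenko–Cantelli theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe independent copies of $X+\varepsilon$ in $\mathbb R^d$, where $X$ and $\varepsilon$ are independent, the law of $\varepsilon$ is known and the law of $X$ is arbitrary. We prove that the distribution function of $X$ has an estimator that converges uniformly and almost surely for every law of $X$ if and only if two conditions hold: the characteristic function of $\varepsilon$ is nonzero on a dense set, and each coordinate of $\varepsilon$ can be recovered exactly, with positive probability, from its differences with finitely many independent copies. The probability of every Borel set can be estimated consistently, for every law of $X$, if and only if the first condition holds and $\varepsilon$ has an atom. For errors that have a density and satisfy the first condition, we determine the families of laws on which the distribution function can be estimated consistently in the supremum norm.

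**Keywords** Cumulative distribution function, Deconvolution problem, Glivenko–Cantelli theorem, Law of large numbers, Strong consistency.

**AMS 2010 subject classifications** 62G05, 62G20, 60F15.

## 1. Introduction

Data are often recorded with error, and a large statistical literature deals with the consequences; see, e.g., Carroll et al. [2]. The present work concerns the additive model
$$Y=X+\varepsilon, \tag{1}$$
in which $X$ and $\varepsilon$ are independent random vectors in $\mathbb R^d$. The law $\mu$ of the error $\varepsilon$ is known, and the law $P$ of $X$ is unknown. From independent and identically distributed (i.i.d.) copies $Y_1,\dots,Y_n$ of $Y$, one wants to recover $P$, and in particular the cumulative distribution function $F_X$.

For $d=1$ and smooth $F_X$, rates of convergence at a point were obtained by Fan [10], Dattner et al. [4] and Dattner and Reiser [5]. Söhl and Trabs [20] and Adusumilli et al. [1] studied the error in the supremum norm, again under smoothness assumptions. Trang and Phuong [21] turned to almost sure convergence. They proved it at each fixed point for the estimator of [4], when $X$ has a density whose characteristic function satisfies an integrability condition, and the error is ordinary smooth of order above one or supersmooth, with a further condition at low frequencies.

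Some results need much less. Robbins [19] and Deely and Kruse [6] estimated identifiable mixing distributions consistently in the weak topology. Devroye [8] estimated an arbitrary density consistently when the error characteristic function is nonzero almost everywhere; see also Meister [16]. Hesse [11] estimated a density when the error is zero with positive probability. Laws of $X$ with an atom at a known place were treated by van Es et al. [23]. Recently, Kaiser [13] studied inversion for arbitrary distribution functions, and Mynbaev et al. [17] estimated values, jumps and interval probabilities of $F_X$ without assuming a density.

For error-free data, strong consistency requires no assumption at all. The empirical distribution function converges uniformly for every $P$, and the empirical probability of each Borel set converges to its true value. We have not found any work that determines the errors for which these two facts survive in model (1). Our aim is to do so, with no prior restriction on $\mu$ or $P$.

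Identifiability turns out to be insufficient for either fact, and the additional conditions are different. Uniform convergence of the distribution function requires that, in each coordinate, a constant can be found *exactly*, with positive probability, from finitely many noisy measurements. Some errors without atoms have this property. Consistency for all Borel sets requires an atom. Together with identifiability, each condition is also sufficient (Theorem 1). Theorems 2 and 3 describe what remains possible for errors with a density and for errors on the line. These are results on the existence of consistent estimators, and we claim no rates of convergence.

Several ideas in the proofs have earlier sources. The reduction to differences of observations is that of Pitman [18]. Le Cam and Schwartz [15] gave an abstract topological criterion for consistent estimation, and our Baire category arguments follow that tradition; see also Cover [3] and Dembo and Peres [7]. The estimator in Theorem 1(d) is a constrained version of the minimum distance method of [6]. Lemma 7 adapts the lacunary products used to build singular measures with absolutely continuous convolutions; compare Doss [9].

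## 2. The main results

We begin with notation. The coordinates of $x\in\mathbb R^d$ are $x^{(i)}$, and $|x|:=\max_i|x^{(i)}|$. Inequalities between vectors are coordinatewise, and $\mathbf 1:=(1,\dots,1)$. We write $\phi_\varepsilon$ for the characteristic function of $\varepsilon$, $Q:=P*\mu$ for the law of $Y$, and $Q_n$ for the empirical measure of the sample. For a signed measure $\nu$, we put $\nu h:=\int h\,\mathrm d\nu$ and denote its total variation norm by $\|\nu\|_{\rm TV}$.

An estimator may depend on $\mu$ but not on $P$. Each of its values, such as $\widehat F_n(x)$ or $\widehat P_n(B)$, is a Borel function of $Y_1,\dots,Y_n$, and $\widehat P_n$ always denotes a probability measure. Suprema $\|\widehat F_n-F_X\|_\infty$ are taken over points with rational coordinates. This only strengthens the negative results, and it does not affect the positive ones, because the estimators that we construct are distribution functions.

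A countable, uniformly bounded class $\mathcal H$ of Borel functions is a *universal Glivenko–Cantelli class* if, for error-free samples from any law, empirical means converge almost surely to the true means, uniformly over $\mathcal H$. Single bounded functions and countable Vapnik–Chervonenkis classes of sets are examples.

We call a random vector $\eta$ *$k$-locatable* if, for i.i.d. copies $\eta_1,\dots,\eta_k$, there is a Borel map $\tau$ such that
$$\mathbb P\big(\eta_1=\tau(\eta_2-\eta_1,\dots,\eta_k-\eta_1)\big)>0. \tag{2}$$
For $k=1$, this means that $\eta$ has an atom. We call $\eta$ *locatable* if it is $k$-locatable for some $k$. The conditions on the error are the following.

**(C1)** The set $\{t:\phi_\varepsilon(t)\ne0\}$ is dense in $\mathbb R^d$.

**(C2)** The vector $\varepsilon$ is locatable.

**(C3)** Each coordinate $\varepsilon^{(i)}$ is locatable.

**(C4)** The vector $\varepsilon$ has an atom.

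Condition (C1) is the usual condition for identifiability. It holds for ordinary smooth and supersmooth errors, and, by analyticity, for every error with an exponential moment.

Property (2) says that some translation equivariant function of $\theta+\eta_1,\dots,\theta+\eta_k$ equals $\theta$ with positive probability. Using a separate block of observations for each coordinate, we see that (C3) implies (C2). Clearly (C4) implies (C3). A vector with a density is never locatable, because the graph of $\tau$ is a Lebesgue null set. Section 3 gives simple examples that separate the conditions.

Our principal result is the following theorem.

**Theorem 1**
Let the error law $\mu$ on $\mathbb R^d$ be arbitrary.

(a) There is an estimator such that, for every $P$, almost surely $\widehat F_n(x)\to F_X(x)$ for all $x$, if and only if (C1) holds.

(b) Assume (C1). There is an estimator such that $\|\widehat P_n-P\|_{\rm TV}\to0$ almost surely for every discrete $P$, if and only if (C2) holds.

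(c) There is an estimator such that $\|\widehat F_n-F_X\|_\infty\to0$ almost surely for every $P$, if and only if (C1) and (C3) hold.

(d) The following statements are equivalent.

- (i) Conditions (C1) and (C4) hold.
- (ii) There is a single estimator $\widehat P_n$ such that $\sup_{h\in\mathcal H}|\widehat P_nh-Ph|\to0$ almost surely, for every $P$ and every universal Glivenko–Cantelli class $\mathcal H$.
- (iii) For each Borel set $B$, some estimator converges almost surely to $P(B)$ for every $P$.
- (iv) For each bounded continuous $h:\mathbb R^d\to\mathbb R$, some estimator converges uniformly and almost surely to the distribution function of $h(X)$ for every $P$.

All the necessity assertions remain true if only convergence in probability is required.

Part (a) is a small extension of the known results on weak convergence, and we include it to complete the classification. The estimator that we use in (d)(ii) is the empirical measure of a selected subsample, shifted by the location of an atom of $\varepsilon$.

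For errors with a density, (C2)–(C4) all fail. One must then restrict either the quantities to be estimated or the laws of $X$. The next theorem gives the exact restriction in each case.

**Theorem 2**
Assume that $\varepsilon$ has a density and that (C1) holds.

(a) Let $\mathcal H$ be a countable, uniformly bounded class of Borel functions. There are estimators $T_n(h)$ with $\sup_{h\in\mathcal H}|T_n(h)-Ph|\to0$ almost surely for every $P$, if and only if the map
$$\Phi:\mathbb R^d\to\ell^\infty(\mathcal H),\qquad \Phi(x):=(h(x))_{h\in\mathcal H},$$
is the pointwise limit, in norm, of a sequence of continuous maps. In particular, $P(B)$ has an estimator that is strongly consistent for every $P$ exactly when $B$ is both an $F_\sigma$ set and a $G_\delta$ set.

(b) Let $\mathcal P$ be any family of laws. There is an estimator with $\|\widehat F_n-F_X\|_\infty\to0$ almost surely for every $P\in\mathcal P$, if and only if the atoms of all one-dimensional marginals of all members of $\mathcal P$ together form a countable set.

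The last theorem concerns the real line. It measures the failure of uniform convergence and relates locatability to the decay of $\phi_\varepsilon$. Let $J(P)$ be the largest jump of $F_X$, with $J(P)=0$ for continuous $F_X$.

**Theorem 3**
Let $d=1$.

(a) Under (C1), there is an estimator such that, for every $P$,
$$\limsup_{n\to\infty}\|\widehat F_n-F_X\|_\infty\le J(P)/2\quad\text{almost surely}.$$
If $\varepsilon$ is not locatable, this bound is best possible in the following sense. Given any estimator and any law $P_0$, for Lebesgue almost every translate $P$ of $P_0$ we have almost surely $\|\widehat F_n-F_X\|_\infty\ge J(P)/2$ for all $n$.

(b) Let $k\ge2$. If $|\phi_\varepsilon(t)|=O(|t|^{-\alpha})$ with $\alpha>(k-1)/(2k)$, then $\varepsilon$ is not $k$-locatable. If $0<\alpha<(k-1)/(2k)$, there is a $k$-locatable error, with finite variance and no atoms, such that for some $c_1,c_2>0$,
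$$c_1(1+|t|)^{-\alpha}\le|\phi_\varepsilon(t)|\le c_2(1+|t|)^{-\alpha}\quad\text{for all }t\in\mathbb R. \tag{3}$$

Thus the estimator of Theorem 1(c) exists for some error satisfying (3) exactly when $\alpha<1/2$. Such an error necessarily has a singular component. For a given $k$, we do not decide the boundary case $\alpha=(k-1)/(2k)$.

The proofs use seven lemmas. The first two are known.

**Lemma 1** (see Theorem 3 in van der Vaart and Wellner [22])
If $\mathcal H$ is a universal Glivenko–Cantelli class, so is $\{|h-h'|:h,h'\in\mathcal H\}$.

**Lemma 2** (see Chapter 17 in Kahane [12])
Let $W$ be a Brownian motion and let $0<\gamma<1/2$. Let $\sigma$ be a probability measure on $[1,2]$ with $\sigma(I)\le C|I|^\gamma$ for all intervals $I$. Then, almost surely, $\int \mathrm e^{\mathrm itW(s)}\sigma(\mathrm ds)=O(|t|^{-\alpha})$ as $|t|\to\infty$, for every $\alpha<\gamma$.

For an integer $m\ge1$ and $z\in m^{-1}\mathbb Z^d$, put
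$$u_{m,z}(x):=\prod_{i=1}^d\big(1-m|x^{(i)}-z^{(i)}|\big)_+,\qquad P^{[m]}:=\sum_z(Pu_{m,z})\,\delta_z .$$
The functions $u_{m,z}$ sum to one over $z$. Hence $P^{[m]}$ is the law of a random rounding $X^{[m]}$ of $X$ with $|X^{[m]}-X|\le1/m$.

**Lemma 3**
Under (C1), there are integers $m_n\to\infty$, depending only on $\mu$, and finitely supported estimators $\widetilde P_n$ such that $\|\widetilde P_n-P^{[m_n]}\|_{\rm TV}\to0$ almost surely for every $P$.

*Proof*
The operator $K\psi(x):=\mathbb E\psi(x+\varepsilon)$ maps $C_0(\mathbb R^d)$ into itself. If a finite signed measure $\nu$ annihilates its range, then $\nu*\mu=0$. By (C1), the Fourier transform of $\nu$ then vanishes on a dense set, so $\nu=0$. The Hahn–Banach theorem shows that the range of $K$ is dense.

Let $Z_m:=m^{-1}\mathbb Z^d\cap[-m,m]^d$, and let $N_m$ be its cardinality. For $z\in Z_m$, choose $\psi_{m,z}\in C_0(\mathbb R^d)$ with
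$$\|K\psi_{m,z}-u_{m,z}\|_\infty\le(mN_m)^{-1},$$
and put $b_m:=1+\max_z\|\psi_{m,z}\|_\infty$. Let $m=m_n$ tend to infinity so slowly that $mN_mb_m\le n^{1/4}$ for large $n$. Hoeffding's inequality gives
$$\mathbb P\Big(\max_{z\in Z_m}|(Q_n-Q)\psi_{m,z}|>(mN_m)^{-1}\Big)\le2n^{1/4}\mathrm e^{-\sqrt n/2}.$$
Since $Q\psi=P(K\psi)$, the Borel–Cantelli lemma yields, almost surely for large $n$,
$$\sum_{z\in Z_m}|Q_n\psi_{m,z}-Pu_{m,z}|\le 2/m .$$
The mass of $P^{[m]}$ outside $Z_m$ is at most $\mathbb P(|X|>m)$, which tends to zero. We may therefore take for $\widetilde P_n$ the normalization of $\sum_{z\in Z_m}(Q_n\psi_{m,z})_+\delta_z$, or $\delta_0$ if this measure vanishes. □

From now on, $r_n:=1/m_n$. By Lemma 3, almost surely the distribution function $\widetilde F_n$ of $\widetilde P_n$ satisfies
$$F_X(x-r_n\mathbf 1)-o(1)\le\widetilde F_n(x)\le F_X(x+r_n\mathbf 1)+o(1)\quad\text{uniformly in }x. \tag{4}$$
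It is essential that $r_n$ does not depend on $P$. This allows us to move the estimated mass onto the atoms as soon as we have a list that contains them, however many false entries the list has.

**Lemma 4**
Let $U,U_n$ be random vectors with $|U_n-U|\le r_n\to0$. Let $\nu_n$ be probability measures whose total variation distance from the law of $U_n$ tends to zero. Let $z_1,z_2,\dots$ be a sequence containing every atom of $U$, and let $l_n\to\infty$. Define $s_n(x):=z_l$, where $l$ is the least index with $l\le l_n$ and $|x-z_l|\le r_n$, and put $s_n(x):=x$ if there is no such index. Then $\nu_n\circ s_n^{-1}$ converges weakly to the law of $U$, and its mass at each atom $z$ of $U$ converges to $\mathbb P(U=z)$.

*Proof*
Weak convergence holds because $|s_n(x)-x|\le r_n$. It implies that the upper limit of the mass at $z$ is at most $\mathbb P(U=z)$.

Let $l$ be the first index with $z_l=z$. For large $n$, we have $l\le l_n$ and $|z_j-z|>2r_n$ for all $j<l$. Then $s_n$ sends the whole ball $\{x:|x-z|\le r_n\}$ to $z$. The $\nu_n$-mass of this ball is
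$$\mathbb P(|U_n-z|\le r_n)+o(1)\ge\mathbb P(U=z)+o(1).\qquad\square$$

The next lemma shows, conversely, that an estimator which is accurate in the supremum norm produces such a list.

**Lemma 5**
Let $\widehat G_n(q)$, $q\in\mathbb Q$, be estimators. For $b\in\mathbb Q$, define the statistic
$$g_{n,b}:=\inf\{q\in\mathbb Q:\widehat G_n(q)>b\},$$
replacing infinite values by $0$. Let $G$ be any distribution function with a jump of size $J>0$ at $x$.

(a) If $\|\widehat G_n-G\|_\infty<J/2$, then $g_{n,b}=x$ for some $b\in\mathbb Q$.

(b) There is a countable set $A$, depending only on the estimators, with the following property. If $Y$ has a density and $x\notin A$, then almost surely $\|\widehat G_n-G\|_\infty\ge J/2$ for all $n$.

*Proof*
(a) Put $e:=\|\widehat G_n-G\|_\infty$, and choose a rational $b$ with $G(x-)+e<b<G(x)-e$. Then $\widehat G_n(q)<b$ for $q<x$, and $\widehat G_n(q)>b$ for $q\ge x$.

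(b) The level sets of $g_{n,b}$ are disjoint, so only countably many of them have positive Lebesgue measure. Let $A$ consist of the corresponding levels, for all $n$ and $b$, and apply (a). □

**Lemma 6**
Let $\eta_1,\dots,\eta_n$ be i.i.d. copies of a vector that is not locatable, and let $\xi$ be a random vector independent of them. For every Borel map $g$,
$$\mathbb P\big(g(\theta+\eta_1,\dots,\theta+\eta_n,\xi)=\theta\big)=0\quad\text{for Lebesgue almost every }\theta .$$

*Proof*
Put $D_j:=\eta_j-\eta_1$. By the Fubini theorem and the substitution $y=\theta+\eta_1$, the integral of this probability over $\theta$ equals
$$\int\mathbb P\big(\eta_1=y-g(y,y+D_2,\dots,y+D_n,\xi)\big)\,\mathrm dy .$$
For fixed $y$ and a fixed value of $\xi$, the event has the form in (2). Its probability is therefore zero. □

The last lemma shows that every error without atoms acts like an error with a density on a suitable family of laws. We give $\Omega:=\{0,1\}^{\mathbb N}$ the product topology, and put $t_\omega:=\sum_{j\ge1}3^{-j}\omega_j$ for $\omega\in\Omega$.

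**Lemma 7**
Suppose that $\varepsilon$ has no atom. There are a bounded continuous function $h$ and laws $P_\omega$ on $[0,1]^d$, $\omega\in\Omega$, with the following properties.

(a) Under $P_\omega$, we have $h(X)=t_\omega$ almost surely.

(b) The law $P_\omega*\mu$ has a density $q_\omega$, and $\omega\mapsto q_\omega$ is continuous from $\Omega$ into $L^1(\mathbb R^d)$.

*Proof*
Two independent copies of $\varepsilon$ differ almost surely. By the Fubini theorem, there is a vector $v$ with $\mathbb P(\langle v,\varepsilon_1-\varepsilon_2\rangle=0)=0$. We claim that, for every real $f\in L^1(\mathbb R^d)$ and every continuous $2\pi$-periodic function $w$ with mean zero,
$$\lim_{\Lambda\to\infty}\frac1\Lambda\int_0^\Lambda\big\|\big(f\cdot w(\lambda\langle v,\cdot\rangle)\big)*\mu\big\|_1\,\mathrm d\lambda=0. \tag{5}$$

The convolution is linear in each of $f$, $w$ and $\mu$, and its norm is at most $\|f\|_1\|w\|_\infty\|\mu\|_{\rm TV}$. By approximation, we may take $f$ continuous with compact support, take $w(s)=\mathrm e^{\mathrm ils}$ with an integer $l\ne0$, and replace $\mu$ by its restriction $\mu'$ to a bounded set. The convolution is then supported in a bounded set independent of $\lambda$, and its squared $L^2$-norm is
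$$\iint \mathrm e^{-\mathrm il\lambda\langle v,y-y'\rangle}\Big(\int f(x-y)f(x-y')\,\mathrm dx\Big)\mu'(\mathrm dy)\,\mu'(\mathrm dy').$$
By the choice of $v$ and dominated convergence, the average of this expression over $\lambda\in[0,\Lambda]$ tends to zero. The Cauchy–Schwarz inequality gives (5).

Take continuous, nonnegative, $2\pi$-periodic functions $w_0,w_1$ with mean one and disjoint closed supports. Define
$$f_{\omega,0}:=\mathbb I_{[0,1]^d},\qquad f_{\omega,j}(x):=f_{\omega,j-1}(x)\,w_{\omega_j}(\lambda_j\langle v,x\rangle),$$
where the numbers $\lambda_j$ are chosen successively. At step $j$ there are only finitely many functions $f_{\omega,j-1}$. Applying (5) to these functions, with $w=w_0-1$ and $w=w_1-1$, we can choose $\lambda_j$ so that
$$\|(f_{\omega,j}-f_{\omega,j-1})*\mu\|_1\le4^{-j}\quad\text{for all }\omega .$$
Hence $f_{\omega,j}*\mu$ converges in $L^1$, uniformly in $\omega$, to a function $p_\omega\ge0$ with $\|p_\omega\|_1\ge2/3$. Each $f_{\omega,j}$ depends on finitely many digits of $\omega$, so $\omega\mapsto p_\omega$ is continuous.

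The measures $f_{\omega,j}(x)\,\mathrm dx$ live on $[0,1]^d$ and have mass $\|f_{\omega,j}*\mu\|_1\le4/3$. Let $\nu_\omega$ be a weak limit point of them as $j\to\infty$. Then $\nu_\omega*\mu$ has density $p_\omega$. Thus $P_\omega:=\nu_\omega/\|p_\omega\|_1$ is a probability measure, and (b) holds.

For each $j$, the law $P_\omega$ is carried by the closed set where $\lambda_j\langle v,x\rangle\in\operatorname{supp}w_{\omega_j}$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $0$ on $\operatorname{supp}w_0$ and $1$ on $\operatorname{supp}w_1$. Then (a) holds with
$$h(x):=\sum_{j\ge1}3^{-j}\chi(\lambda_j\langle v,x\rangle).\qquad\square$$

*Proof of Theorem 1*

**Necessity of (C1).** Suppose that $\phi_\varepsilon$ vanishes on a ball $\{|t-t_0|\le\rho\}$. Then $|t_0|>\rho$, and $\phi_\varepsilon$ also vanishes on the reflected ball. Let $f$ be a density whose characteristic function is supported in $\{|t|\le\rho\}$, such as a product of Fejér densities. The functions
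$$f(x)\big(1\pm\cos\langle t_0,x\rangle\big)$$
are densities, and they produce the same law of $Y$. Their distribution functions are continuous and distinct, and they give different means to $\cos\langle t_0,X\rangle$. Hence (C1) is necessary in (a), in (c), and for each of (d)(ii)–(iv).

**Part (a).** Put $\widehat F_n(x):=\widetilde F_n(x+r_n\mathbf 1)$. By (4), this lies between $F_X(x)-o(1)$ and $F_X(x+2r_n\mathbf 1)+o(1)$. The assertion follows from the right continuity of $F_X$.

**Part (b).** Suppose that $\varepsilon$ satisfies (2), and let $\kappa>0$ be the probability there. Divide the observations into consecutive blocks of length $k$. If $V_1,\dots,V_k$ is the $l$th block, put
$$z_l:=V_1-\tau(V_2-V_1,\dots,V_k-V_1). \tag{6}$$
Let $z$ be an atom of $P$. With probability $P(\{z\})^k\kappa$, all the values of $X$ in a given block equal $z$ and the errors satisfy the equation in (2). In that case $z_l=z$. The blocks are independent and there are countably many atoms, so almost surely the sequence $(z_l)$ contains every atom of $P$.

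For each such realization on which the conclusion of Lemma 3 holds, apply Lemma 4 with
$$U=X,\qquad U_n=X^{[m_n]},\qquad \nu_n=\widetilde P_n,\qquad l_n=\lfloor n/k\rfloor .$$
The estimator $\widehat P_n:=\widetilde P_n\circ s_n^{-1}$ uses only the first $n$ observations. If $P$ is discrete, dominated convergence gives
$$\|\widehat P_n-P\|_{\rm TV}=2\sum_z\big(P(\{z\})-\widehat P_n(\{z\})\big)_+\to0 .$$

Conversely, if $\|\widehat P_n-\delta_\theta\|_{\rm TV}<1$, then $\widehat P_n(\{\theta\})>1/2$, and the vector of lower marginal medians of $\widehat P_n$ equals $\theta$. If (C2) fails, Lemma 6 shows that, for almost every $\theta$, this event has probability zero for all $n$ when $P=\delta_\theta$.

**Part (c), sufficiency.** By (C3), we can apply the construction (6) to each coordinate of the observations separately. This gives maps $s_n^{(1)},\dots,s_n^{(d)}$ of the real line, as in Lemma 4. Let $\widehat P_n$ be the image of $\widetilde P_n$ under
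$$x\mapsto\big(s_n^{(1)}(x^{(1)}),\dots,s_n^{(d)}(x^{(d)})\big),$$
and let $\widehat F_n$ be its distribution function. No point is moved by more than $r_n$, so $\widehat P_n\to P$ weakly, almost surely.

Let $\widehat G_{n,i}$ and $G_i$ be the $i$th marginal distribution functions of $\widehat P_n$ and $P$. Weak convergence gives
$$\limsup_n\widehat G_{n,i}(x)\le G_i(x),\qquad\liminf_n\widehat G_{n,i}(x-)\ge G_i(x-).$$
By Lemma 4, the jump of $\widehat G_{n,i}$ at each discontinuity of $G_i$ converges to the jump of $G_i$. Hence $\widehat G_{n,i}(x)\to G_i(x)$ and $\widehat G_{n,i}(x-)\to G_i(x-)$ for every $x$. As in the classical Glivenko–Cantelli theorem, monotonicity and a finite set of quantiles now give $\|\widehat G_{n,i}-G_i\|_\infty\to0$.

It remains to pass to the joint distribution function. Fix $\rho>0$. By right continuity, the values of $G_i$ at its continuity points are dense in its range. So there is a finite set $A_i$ of continuity points such that every value of $G_i$ is within $\rho$ of $G_i(A_i)$. We have
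$$|F_X(x)-F_X(y)|\le\sum_i|G_i(x^{(i)})-G_i(y^{(i)})|,$$
and the same inequality holds for $\widehat F_n$ and its marginals. Therefore
$$\|\widehat F_n-F_X\|_\infty\le\max_{y\in A_1\times\dots\times A_d}|\widehat F_n(y)-F_X(y)|+2d\rho+2\sum_i\|\widehat G_{n,i}-G_i\|_\infty .$$
The maximum is over finitely many continuity points of $F_X$, so it tends to zero. Since $\rho$ is arbitrary, $\|\widehat F_n-F_X\|_\infty\to0$ almost surely.

**Part (c), necessity of (C3).** Suppose that $\varepsilon^{(1)}$ is not locatable. Take $X=(\theta,N)$, where $N$ is standard normal in $\mathbb R^{d-1}$ and is omitted when $d=1$. Given $Y^{(1)}$, the other coordinates of $Y$ have a density. Hence the law of $Y$ is absolutely continuous with respect to the law of $(\theta+\varepsilon^{(1)},N')$, where $N'$ is an independent standard normal vector.

Apply Lemma 6, with $\xi$ consisting of $n$ copies of $N'$. It follows that any given statistic of $Y_1,\dots,Y_n$ equals $\theta$ with probability zero, for almost every $\theta$.

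Given an estimator $\widehat F_n$, put $\widehat G_n(q):=\limsup_{l\to\infty}\widehat F_n(q,l,\dots,l)$, where $l$ runs over the integers. Then
$$\|\widehat G_n-\mathbb I_{[\theta,\infty)}\|_\infty\le\|\widehat F_n-F_X\|_\infty .$$
Lemma 5(a) involves only countably many statistics. Thus, for almost every $\theta$, we have almost surely $\|\widehat F_n-F_X\|_\infty\ge1/2$ for all $n$.

**Part (d), (i) implies (ii).** After subtracting a known constant from the data, we may assume that $p:=\mu(\{0\})>0$. Then $P\le Q/p$. For a nonempty set $S\subset\{1,\dots,n\}$, let $Q_S$ be the empirical measure of $(Y_j)_{j\in S}$. Among the sets with at least $pn/2$ elements, choose one that minimizes the Prokhorov distance between $Q_S*\mu$ and $Q_n$, breaking ties by a fixed order. Put $\widehat P_n:=Q_S$ for this set. Then
$$\widehat P_n\le(2/p)\,Q_n. \tag{7}$$

Almost surely, the unobserved set $\{j\le n:\varepsilon_j=0\}$ is eventually among the competitors, and its empirical measure converges weakly to $P$. The minimal distance therefore tends to zero, and $\widehat P_n*\mu\to Q$ weakly. By (7), the sequence $(\widehat P_n)$ is tight. Every limit point $P'$ satisfies $P'*\mu=P*\mu$, so $P'=P$ by (C1). Hence $\widehat P_n\to P$ weakly, almost surely.

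Let $h$ be a bounded Borel function and let $\rho>0$. Choose a bounded continuous $h'$ with $Q|h-h'|\le\rho$. By (7),
$$|\widehat P_nh-Ph|\le|\widehat P_nh'-Ph'|+\frac2p\,Q_n|h-h'|+\frac1p\,Q|h-h'|. \tag{8}$$
By the strong law of large numbers, the upper limit of the right side is at most $3\rho/p$. Thus $\widehat P_nh\to Ph$ almost surely.

Now let $\mathcal H$ be a universal Glivenko–Cantelli class. By Lemma 1,
$$\Delta_n:=\sup_{h,h'\in\mathcal H}\big|(Q_n-Q)|h-h'|\big|\to0\quad\text{almost surely}.$$
Fix one realization and one $n$ with $\Delta_n\le\rho/2$. The restriction of $\mathcal H$ to these $n$ points is a bounded subset of $\mathbb R^n$. So $\mathcal H$ has a finite subset $\mathcal H_0$ that is a $\rho/2$-net in $L^1(Q_n)$, and hence a $\rho$-net in $L^1(Q)$.

Keep $\mathcal H_0$ fixed. Inequality (8) holds for any two bounded Borel functions, and it gives, for all samples and all $n$,
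$$\sup_{h\in\mathcal H}|\widehat P_nh-Ph|\le\max_{h'\in\mathcal H_0}|\widehat P_nh'-Ph'|+\frac{3\rho+2\Delta_n}{p}.$$
Letting $n\to\infty$ and then $\rho\to0$ proves (ii).

**Part (d), the remaining implications.** Statement (ii) gives (iii) with $\mathcal H=\{\mathbb I_B\}$. It gives (iv) with $\mathcal H=\{\mathbb I_{\{h\le q\}}:q\in\mathbb Q\}$, by the classical Glivenko–Cantelli theorem. It remains to show that (iii) and (iv) both fail when $\varepsilon$ has no atom. Take $h$ and $P_\omega$ from Lemma 7.

Let $B:=\{x:h(x)\in\mathbb Q\}$. Then $P_\omega(B)=1$ if $\omega$ is eventually periodic, and $P_\omega(B)=0$ otherwise. Both kinds of sequences are dense, so $\omega\mapsto P_\omega(B)$ is nowhere continuous.

Suppose that $T_n\to P(B)$ in probability for every $P$. After truncation, we may assume $0\le T_n\le1$. Then $\mathbb E_\omega T_n\to P_\omega(B)$ for every $\omega$, and
$$|\mathbb E_\omega T_n-\mathbb E_{\omega'}T_n|\le n\|q_\omega-q_{\omega'}\|_1 .$$
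So $\omega\mapsto P_\omega(B)$ is a pointwise limit of continuous functions on a compact metric space. By Baire's theorem it has a point of continuity, which is a contradiction. Thus (iii) fails.

Finally, under $P_\omega$ the observation $Y$ has a density, and the distribution function of $h(X)$ has a unit jump at $t_\omega$. The numbers $t_\omega$ form an uncountable set. By Lemma 5(b), every estimator has, for some $\omega$, almost surely an error of at least $1/2$ for all $n$. Thus (iv) fails.

None of the necessity arguments used more than convergence in probability. □

*Proof of Theorem 2*

(a) Let $M$ bound the functions in $\mathcal H$. Suppose that continuous maps $\Phi_l$ converge pointwise to $\Phi$. Truncate their coordinates to $[-M,M]$, and multiply them by continuous, compactly supported cutoffs that increase to one. We may then assume that each $\Phi_l$ is uniformly continuous and bounded by $M$. Choose $l_n\to\infty$ so slowly that
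$$e_n:=\sup_{|x-y|\le r_n}\|\Phi_{l_n}(x)-\Phi_{l_n}(y)\|\to0 .$$
Let $T_n(h)$ be the integral of the $h$-coordinate of $\Phi_{l_n}$ with respect to $\widetilde P_n$. Then
$$\sup_{h\in\mathcal H}|T_n(h)-Ph|\le M\|\widetilde P_n-P^{[m_n]}\|_{\rm TV}+e_n+\mathbb E\|\Phi_{l_n}(X)-\Phi(X)\| .$$
The right side tends to zero almost surely, by Lemma 3 and dominated convergence.

Conversely, let consistent estimators $T_n(h)$ be given, and truncate them to $[-M,M]$. Let $\Phi_n(x)$ be the vector of their expectations when $P=\delta_x$. Since $\varepsilon$ has a density, the law of the sample depends continuously on $x$ in total variation. Hence $\Phi_n$ is continuous. Bounded convergence gives $\|\Phi_n(x)-\Phi(x)\|\to0$ for every $x$.

The assertion about sets is the classical description of the indicators that are pointwise limits of continuous functions.

(b) If the set of marginal atoms is countable, use a fixed sequence containing it in place of (6), with $l_n=n$. The sufficiency proof of Theorem 1(c) then applies unchanged to every $P\in\mathcal P$.

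Conversely, a consistent estimator of $F_X$ in the supremum norm gives such an estimator of each marginal distribution function, as in the necessity proof of Theorem 1(c). Since $Y$ always has a density, Lemma 5(b) places all marginal atoms of all members of $\mathcal P$ in a union of $d$ countable sets. □

*Proof of Theorem 3*

(a) Put $\widehat F_n(x):=\frac12[\widetilde F_n(x-r_n)+\widetilde F_n(x+r_n)]$. By (4), almost surely
$$\|\widehat F_n-F_X\|_\infty\le\frac12\sup_x\big(F_X(x+2r_n)-F_X(x)\big)+o(1),$$
and the right side tends to $J(P)/2$.

For the lower bound, we may assume $J(P_0)>0$. Let $x_0$ be the location of a largest atom of $P_0$. Write $X_j=\theta+X_j^0$, where the $X_j^0$ have law $P_0$. Form the statistics $g_{n,b}$ of Lemma 5 from the given estimator, and apply Lemma 6 to $g_{n,b}-x_0$, with $\xi=(X_1^0,\dots,X_n^0)$. For almost every $\theta$, almost surely none of the $g_{n,b}$ equals $\theta+x_0$. Lemma 5(a) completes the argument.

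(b) Suppose first that $\alpha>(k-1)/(2k)$. Then $|\phi_\varepsilon|^2\in L^{k/(k-1)}(\mathbb R)$. By Young's inequality and approximation with continuous compactly supported functions, the $k$-fold convolution $(|\phi_\varepsilon|^2)^{*k}$ is bounded, continuous and vanishes at infinity.

Let $D:=(\varepsilon_2-\varepsilon_1,\dots,\varepsilon_k-\varepsilon_1)$. Let $\nu_z$ be the conditional law of $\varepsilon_1$ given $D=z$, and let $\phi_z$ be its characteristic function. For each real $s$, the complex measure $\mathbb E[\mathrm e^{\mathrm is\varepsilon_1};D\in\mathrm dz]$ has Fourier transform
$$\phi_\varepsilon(s-t_2-\dots-t_k)\prod_{j=2}^k\phi_\varepsilon(t_j).$$
The squared $L^2$-norm of this function of $(t_2,\dots,t_k)$ is $(|\phi_\varepsilon|^2)^{*k}(s)$. Taking $s=0$, we see that $D$ has a density $f_D\in L^2$. For general $s$, the Plancherel theorem gives
$$(2\pi)^{k-1}\int f_D(z)^2|\phi_z(s)|^2\,\mathrm dz=(|\phi_\varepsilon|^2)^{*k}(s).$$
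Average over $s\in[-\Lambda,\Lambda]$ and let $\Lambda\to\infty$. By Wiener's formula for the atoms of a measure and dominated convergence,
$$\int f_D(z)^2\sum_x\nu_z(\{x\})^2\,\mathrm dz=0 .$$
Thus $\nu_D$ almost surely has no atom, and (2) is impossible.

Now let $0<\alpha<(k-1)/(2k)$. Choose $\gamma>\alpha$ and $\beta<1/2$ with $k\gamma<(k-1)\beta$. Let $E\subset[1,2]$ be a self-similar Cantor set of dimension $\gamma$, with its natural probability measure $\sigma$. Then $\sigma(I)\le C|I|^\gamma$, and $E$ can be covered by $O(r^{-\gamma})$ intervals of length $r$. Let $W$ be a Brownian motion. We claim that, for fixed distinct $s_1,\dots,s_k\in E$, almost surely
$$W(s_j)+\theta\in W(E)\ \text{ for all }j\quad\Longrightarrow\quad\theta=0. \tag{9}$$

Let $\mathcal U$ be the set of $t\in E^k$ for which the measures $\delta_{t_j}-\delta_{s_j}$ are linearly independent. Equivalently, the covariance matrix of $(W(t_j)-W(s_j))_{j\le k}$ is nonsingular. So $\mathcal U$ is relatively open, and is a countable union of compact sets.

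Almost surely the values $W(s_j)$ are distinct. Suppose then that $W(t_j)=W(s_j)+\theta$ for all $j$, with $t\in E^k$ and $\theta\ne0$. The image measures $\delta_{W(s_j)+\theta}-\delta_{W(s_j)}$ are linearly independent, because a nonzero finitely supported measure cannot be invariant under translation by $\theta$. Hence $t\in\mathcal U$, and $t$ is a zero of
$$V(t):=\big(W(t_j)-W(s_j)-W(t_1)+W(s_1)\big)_{j=2}^k .$$

It therefore suffices to show that $V$ almost surely has no zero in a given compact set $\mathcal U'\subset\mathcal U$. On $\mathcal U'$, the Gaussian vectors $V(t)$ have uniformly bounded densities. Take an $r$-net of $\mathcal U'$ with $O(r^{-k\gamma})$ points. The probability that $|V|\le r^\beta$ at some point of the net is $O(r^{(k-1)\beta-k\gamma})$, which tends to zero with $r$. Brownian paths are Hölder continuous of every order below $1/2$, so a zero of $V$ in $\mathcal U'$ forces this event for all small $r$. Fatou's lemma proves (9).

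The set of pairs $(W,s)$ for which (9) fails is measurable, since the part with $|\theta|\ge1/l$ is closed in $C[0,2]\times E^k$ for every $l$. By the Fubini theorem and Lemma 2, we can fix a path $W$ with two properties: (9) holds for $\sigma^{\otimes k}$-almost every $s$, and the image $\mu_0$ of $\sigma$ under $W$ has characteristic function bounded in modulus by $C_0(1+t^2)^{-\alpha/2}$.

Put $\Gamma:=W(E)$, and define
$$\tau(z_2,\dots,z_k):=\min\{x\in\Gamma:x+z_j\in\Gamma\text{ for }j=2,\dots,k\},$$
with $\tau:=0$ if the set is empty. Since $\Gamma$ is compact, $\tau$ is a Borel map. By (9), it satisfies the equation in (2) with probability one when the errors have law $\mu_0$.

Let $\mu_1$ be the law of the difference of two independent Gamma variables with shape $\alpha/2$ and scale one. Its characteristic function is $(1+t^2)^{-\alpha/2}$. Choose $p>0$ with $pC_0<(1-p)/2$, and put
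$$\mu:=p\mu_0+(1-p)\mu_1 .$$
This law has finite variance and satisfies (3), so it has no atoms. With the same map $\tau$, the probability in (2) is at least $p^k$. □

## 3. Examples

We illustrate the results with errors for which the conditions can be checked exactly. In the first four examples, $d=2$.

**(E1)** The error is standard normal. Condition (C1) holds, and (C2) fails because the error has a density. Theorem 2(b) applies, for instance, to the family of all laws whose marginal atoms are rational.

**(E2)** The error is uniform on the unit circle, so that each point is displaced by a fixed distance in a random direction. The error is bounded, so (C1) holds. Three distinct points of a circle determine its centre, so the error is $3$-locatable. Each coordinate has an arcsine density, so (C3) fails.

**(E3)** One of the two coordinates is chosen by a fair coin, whose outcome is not observed, and receives a standard normal error. Here $\phi_\varepsilon(t)=(\mathrm e^{-t_1^2/2}+\mathrm e^{-t_2^2/2})/2>0$. Each coordinate of the error has an atom at zero, but the error vector has none. Thus (C3) holds and (C4) fails.

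**(E4)** The error is zero with some probability $p>0$, and otherwise has an arbitrary law with an exponential moment. Conditions (C1) and (C4) hold, however small $p$ is, and even if $\phi_\varepsilon$ has zeros.

By Theorem 1, strongly consistent estimators exist as follows.

| Error | $F_X$ at every point | Discrete laws in total variation | $F_X$ uniformly | Every Borel set |
|---|---|---|---|---|
| (E1) | yes | no | no | no |
| (E2) | yes | yes | no | no |
| (E3) | yes | yes | yes | no |
| (E4) | yes | yes | yes | yes |

The last two examples are on the line. They show that neither singularity nor the Hausdorff dimension of the support decides whether $F_X$ can be estimated uniformly. Both errors are bounded, so (C1) holds.

**(E5)** Let $\varepsilon=\sum_la_l\xi_l$, where the $\xi_l$ are independent fair signs, $a_l>0$ and $\sum_l a_l<\infty$. This includes the centred Cantor distribution, as well as laws whose support has dimension zero. For $k$ independent copies, there are almost surely infinitely many indices at which all $k$ signs agree. Condition on the set of these indices and on all the signs outside it. The differences between the copies are then fixed, while the common signs remain independent and fair. By Lévy's theorem on infinite convolutions, the conditional law of $\varepsilon_1$ has no atom. So $\varepsilon$ is not locatable, and the lower bound of Theorem 3(a) applies.

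**(E6)** Keleti [14] constructed a compact set $\Gamma\subset\mathbb R$ of Hausdorff dimension one that meets each of its nontrivial translates in at most one point. Let $\varepsilon$ have any law on $\Gamma$ without atoms. Almost surely $D:=\varepsilon_2-\varepsilon_1$ is nonzero, and $\varepsilon_1$ is the only point of $\Gamma\cap(\Gamma-D)$. The error is therefore $2$-locatable. By Theorem 1, every distribution function can be estimated uniformly and almost surely. Yet there is a Borel set whose probability has no estimator that is consistent for all laws of $X$.
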